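# The Price of Lower-Level Noise in Stochastic Bilevel Optimization under Unbounded Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic bilevel optimization with a nonconvex, unbounded smooth upper level and a strongly convex lower level. The single-loop method SLIP of Gong, Hao and Liu finds an $\epsilon$-stationary point in $\widetilde O(\sigma^2\epsilon^{-4})$ iterations, where $\sigma$ is the noise level of the lower-level gradient. This noise must be sub-Gaussian, while its four other estimators need only bounded variance. We determine what this one noise source costs. With the oracles of SLIP and a bounded $p$-th moment, $p\in(1,2]$, the optimal dimension-free number of lower-level gradients is $\Theta(\epsilon^{-3/2}(\sigma/\epsilon)^{p/(p-1)})$. Bounded variance therefore costs $\Theta(\sigma^2\epsilon^{-7/2})$, and the overall rate $O(\epsilon^{-4})$ is attainable **if and only if $p\ge5/3$**. The upper bound comes from a single-loop algorithm without warm start, and it holds in expectation without logarithmic factors. The lower bound applies to all randomized algorithms. For $p=2$ it holds even when the noise is additive Gaussian and every other oracle is exact.

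## 1 Introduction

Meta-learning and hyperparameter optimization lead to problems of the form

$$\min_{x\in\mathbb R^{d_x}}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y),\tag{1}$$

where derivatives of $f$ and $g$ are observed with noise. Motivated by recurrent networks, Hao et al. (2024) studied (1) when $g$ is strongly convex in $y$ and the smoothness of $f$ grows with its gradient. Gong et al. (2024a) gave a single-loop algorithm for this setting, SLIP, with complexity $\widetilde O(\epsilon^{-4})$.

Among the five estimators used by SLIP, the lower-level gradient is special in two ways. It is the only one that needs light tails for the guarantee in expectation. Its variance is also the one that multiplies $\epsilon^{-4}$ in the iteration count. Yet the lower bound that certifies near-optimality (Arjevani et al., 2023) puts all of its noise in the upper level. This leaves the following question.

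> *What does lower-level gradient noise cost, and how light must its tails be for the $\epsilon^{-4}$ rate?*

There are two challenges. First, hypergradient errors can grow exponentially with $\|y-y^*(x)\|$, so polynomial moments of the noise appear too weak. Second, a lower bound must hide information from an algorithm that sees exact upper-level gradients and exact, or nearly exact, second-order products. Write $q=p/(p-1)$. Our contributions are as follows.

- We design a single-loop algorithm, LEAP, that uses $O(\epsilon^{-2}+\sigma^q\epsilon^{-q-3/2})$ lower-level gradients. For $p=2$ this is $O(\epsilon^{-7/2})$. The best earlier bound that we know for these oracles is $O(\epsilon^{-4})$, even for smooth $f$.
- We prove that every randomized algorithm needs $\Omega(\sigma^q\epsilon^{-q-3/2})$ lower-level gradients, whatever dimension-free budget it has for the other oracles.
- We deduce the minimax complexity. For fixed positive noise levels it is $\Theta(\epsilon^{-\max\{4,\,q+3/2\}})$. The sub-Gaussian assumption can thus be replaced by a moment of order $5/3$, and by no lower moment.

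Appendix A compares these results with earlier ones.

## 2 Related Work

**Bilevel Optimization.** Following Ghadimi and Wang (2018), several methods reach $\epsilon^{-4}$ complexity, up to logarithms, with stochastic Hessian-vector products (Ji et al., 2021; Dagréou et al., 2022; Chen et al., 2024). Their guarantees use that many lower-level gradients. The same holds under unbounded smoothness (Hao et al., 2024; Gong et al., 2024a). Gong et al. (2024b) obtain $\widetilde O(\epsilon^{-3})$ with smooth samples that are evaluated at two points, and with lower-level variance $O(\epsilon)$.

**Extrapolation and Heavy Tails.** Our look-ahead average is not new. It appears in compositional optimization (Wang et al., 2017) and as implicit gradient transport (Arnold et al., 2019). Cutkosky and Mehta (2020, 2021) combine it with normalization and obtain the exponents $7/2$ and $q+3/2$ for single-level objectives with a Lipschitz Hessian. Our $\Phi$ need not have one, and for such objectives the single-level exponent is $q+2$ (Zhang et al., 2020; Liu and Zhou, 2025). For bilevel problems with heavy-tailed first-order oracles, Liu and Luo (2025) prove $\widetilde O(\epsilon^{-2q-2})$.

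**Lower Bounds.** Chen et al. (2026) prove $\Omega(\kappa^4\epsilon^{-4})$ with Hessian-vector products. Gu et al. (2026) and Pan and Yang (2026) prove $\Omega(\epsilon^{-6})$ without them. These bounds do not isolate the noise in $\nabla_yg$. Arjevani et al. (2020) prove a single-level $\Omega(\epsilon^{-7/2})$ bound for zero-respecting methods, which fails once Hessian-vector products are available. We borrow hidden random directions and soft compression from Woodworth and Srebro (2017) and Carmon et al. (2020). Rare revelation and smoothed progress indicators come from Arjevani et al. (2023).

## 3 Preliminaries, Notations and Problem Setup

Norms are Euclidean or operator norms. We write $w=(x,y)$ and set $0/\|0\|=0$. The hypergradient is

$$\nabla\Phi(x)=\nabla_xf-\nabla^2_{xy}g\,z^*(x),\qquad z^*(x)=[\nabla^2_{yy}g]^{-1}\nabla_yf,\tag{2}$$

with all derivatives evaluated at $(x,y^*(x))$.

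**Assumption 3.1** (Hao et al., 2024). If $\|w-w'\|\le r_0:=(2L_{x,1}^2+2L_{y,1}^2)^{-1/2}$, then for $i\in\{x,y\}$,
$$\|\nabla_if(w)-\nabla_if(w')\|\le(L_{i,0}+L_{i,1}\|\nabla_if(w)\|)\|w-w'\|.$$

**Assumption 3.2.**
(i) $\|\nabla_yf(x,y^*(x))\|\le l_{f,0}$ for all $x$.
(ii) $g$ is $C^2$ and $\mu$-strongly convex in $y$.
(iii) $\nabla_yg$ is $l_{g,1}$-Lipschitz in $w$.
(iv) $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ are $l_{g,2}$-Lipschitz in $w$.
(v) $\Phi(x_0)-\inf\Phi\le\Delta$ and $\|y_0-y^*(x_0)\|\le\Delta_y$.

**Remark:** Gong et al. (2024a) assume *joint smoothness*, that is, (iii) for the whole gradient $\nabla g$. Our upper bound does not need it. Our minimax result holds with or without it.

An oracle call draws a fresh sample and returns one of
$$\nabla_xF(w),\quad\nabla_yF(w),\quad\nabla^2_{xy}G(w)z,\quad\nabla^2_{yy}G(w)z,\quad\nabla_yG(w),\tag{3}$$
at a chosen $w$ and $z\in\mathbb R^{d_y}$. We suppress the sample in the notation.

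**Assumption 3.3.** All five estimators are unbiased. The estimators $\nabla_xF,\nabla_yF,\nabla^2_{xy}G,\nabla^2_{yy}G$ have mean squared error at most $\sigma_0^2$. For some $p\in(1,2]$,
$$\mathbb E\|\nabla_yG(w)-\nabla_yg(w)\|^p\le\sigma^p.$$

**Remark:** The calls (3) are exactly those made by SLIP. As in Arjevani et al. (2020), the estimators need not be derivatives of a common sample function.

The constants in Assumptions 3.1 and 3.2 are fixed and positive, with $\kappa:=l_{g,1}/\mu>1$. The symbols $c,C,\epsilon_0$ denote positive quantities that depend only on these constants and on $p$. They never depend on $\epsilon,\sigma,\sigma_0$ or the dimensions.

## 4 Algorithm and Theoretical Analysis

### 4.1 Main Challenges and Algorithm Design

**Main Challenges.** SLIP treats the motion of $x$ as distributional drift (Cutler et al., 2023). With drift $R$ per step and step size $\alpha$, its tracking bound has order $\sigma\sqrt\alpha+R/\alpha$. Making this $O(\epsilon)$ forces $R\lesssim\epsilon^3/\sigma^2$. Since $x$ may travel a distance of order $1/\epsilon$, the cost is $\sigma^2\epsilon^{-4}$. Moreover, one outlier can throw an SGD iterate into a region where $\nabla f$ is exponentially large.

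**Algorithm Design.** The drift is chosen by the algorithm, and $\nabla_yg$ has a Lipschitz Jacobian. We therefore average lower-level gradients taken at a look-ahead point in both variables. This replaces the lag $R/\alpha$ by $(R/\alpha)^2$, however sharply the path turns. We also normalize the step in $y$, so that $\|y-y^*(x)\|$ changes slowly. The updates of $z$, $m$ and $x$ are those of SLIP, with a projection $\Pi$ onto $\{\|z\|\le l_{f,0}/\mu\}$ added.

**Algorithm 1: Lower-level ExtrApolation oPtimizer (LEAP)**

Set $v=0$, $z_0=0$, $m_0=0$ and $w_{-J}=w_0$. For $t=0,\dots,T-1$:

1. If $J$ does not divide $t$, set $y_{t+1}=y_t$. Otherwise set
$$v\leftarrow(1-\alpha)v+\alpha\nabla_yG\Big(w_{t-J}+\frac{w_t-w_{t-J}}{\alpha}\Big),\qquad y_{t+1}=y_t-\lambda\frac v{\|v\|}.$$
2. $z_{t+1}=\Pi\big[z_t-\gamma(\nabla^2_{yy}G(w_t)z_t-\nabla_yF(w_t))\big]$.
3. $m_{t+1}=(1-\theta)m_t+\theta(\nabla_xF(w_t)-\nabla^2_{xy}G(w_t)z_t)$.
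4. $x_{t+1}=x_t-\eta\,m_{t+1}/\|m_{t+1}\|$.

Output $\hat x$ chosen uniformly from $x_0,\dots,x_{T-1}$.

### 4.2 Main Results

#### 4.2.1 Convergence in Expectation

**Theorem 4.1.** Let Assumptions 3.1–3.3 hold and let $\epsilon\le\epsilon_0$. Choose
$$\alpha=\min\{1,(\epsilon/\sigma)^q\},\quad\theta=\min\{1,\epsilon^2/\sigma_0^2\},\quad R=\min\{\epsilon,\alpha\sqrt\epsilon\},\quad N=\lceil1/(\epsilon R)\rceil,$$
$$J=\lceil R/(\epsilon\theta)\rceil,\quad T=NJ,\quad\eta=R/J,\quad\lambda=12\kappa^2R,\quad\gamma=\theta/l_{g,1}.$$
Then $\mathbb E\|\nabla\Phi(\hat x)\|\le C\epsilon$. The algorithm uses
$$N\le2\big(\epsilon^{-2}+\sigma^q\epsilon^{-q-3/2}\big)$$
lower-level gradients and $O(N+\sigma_0^2\epsilon^{-4})$ calls in total.

**Remark:** The expectation is over all the randomness, without conditioning on a good event.

#### 4.2.2 Lower Bounds

**Theorem 4.2.** Let $\epsilon\le\epsilon_0$, $\sigma>0$ and $Q\in\mathbb N$. There are dimensions $d_x,d_y$ for which the following holds. Consider any randomized algorithm that makes at most $Q$ calls, of which at most $c\,\sigma^q\epsilon^{-q-3/2}$ are lower-level gradients. On some instance satisfying Assumptions 3.1–3.3, its output obeys
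$$\Pr\big(\|\nabla\Phi(\hat x)\|\ge4\epsilon\big)\ge7/10.$$
This holds even if calls may return $f,\nabla f,g,\nabla_xg$ and $\nabla^2_{xy}g\,z$ exactly, in each of two cases.

- **(a)** $p=2$ and $\sigma_0\ge0$. Here $\nabla^2_{yy}g$ is a known multiple of the identity, and $G=g-\frac\sigma3\langle\xi,y\rangle$ with $\xi\sim\mathcal N(0,I/d_y)$.
- **(b)** $p\in(1,2]$ and $\sigma_0>0$ is arbitrarily small. Here $g$ is jointly smooth.

**Corollary 4.3.** For $\sigma_0>0$ and $\epsilon\le\epsilon_0$, the optimal dimension-free number of calls (3) needed for $\mathbb E\|\nabla\Phi(\hat x)\|\le\epsilon$ is
$$\Theta\big(\epsilon^{-2}+\sigma_0^2\epsilon^{-4}+\sigma^q\epsilon^{-q-3/2}\big).$$
For fixed $\sigma,\sigma_0>0$, this is $O(\epsilon^{-4})$ if and only if $p\ge5/3$.

*Proof.* Theorem 4.1 gives the upper bound after rescaling $\epsilon$. Theorem 4.2(b) gives the third term of the lower bound. On $L$-smooth functions with initial gap $\Delta$, randomized algorithms need $\Omega(\Delta L\epsilon^{-2})$ exact gradients (Carmon et al., 2020). They need $\Omega(\Delta L\sigma_0^2\epsilon^{-4})$ gradients of variance $\sigma_0^2$ (Arjevani et al., 2023, Theorem 3). These instances embed in (1) with $f$ independent of $y$ and $g=\mu\|y\|^2/2$. Finally, $q+3/2\le4$ exactly when $p\ge5/3$. ∎

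The lower bound depends on the direction of the mixed product in (3). The next statement shows this using the estimator of Arjevani et al. (2020). Chen et al. (2022) also use the transposed derivative, to correct the lower-level step.

**Proposition 4.4.** Suppose calls may also return $\nabla^2_{xy}G(w)^\top a$ for $a\in\mathbb R^{d_x}$. Then $O(1+(\sigma/\epsilon)^q)$ lower-level gradients and $O(\epsilon^{-2}+\sigma_0^2\epsilon^{-4})$ other calls give $\|\nabla\Phi(\hat x)\|\le C\epsilon$ with probability at least $9/10$.

### 4.3 Proof Sketch

Full proofs are in Appendices B–D. Put $\Lambda=L_{y,1}$, $\phi(D)=De^{\Lambda D}$ and $D_t=\|y_t-y^*(x_t)\|$.

**Lemma 4.5.** For all $x,y$ and both $i\in\{x,y\}$,
$$\|\nabla_if(x,y)-\nabla_if(x,y^*(x))\|\le(L_{y,0}+\Lambda l_{f,0})\,\phi(\|y-y^*(x)\|).$$

**Remark:** The analysis of SLIP carries a bias term $L_{x,1}D_t\|\nabla\Phi(x_t)\|$, which is a product of dependent random variables. Lemma 4.5 removes it. The reason is the symmetry of mixed derivatives: the condition on $\nabla_yf$ already controls how $\nabla_xf$ varies with $y$.

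**Lemma 4.6.** In the setting of Theorem 4.1, $\sum_{t<T}\mathbb E\phi(D_t)\le C\epsilon T$.

**Remark:** This bounds an exponential moment although the noise may have infinite variance. Because of normalization, the weight $e^{\Lambda D_t}$ grows more slowly than the average $v$ forgets an outlier.

**Lemma 4.7.** In the same setting, $\sum_{t<T}\mathbb E\|z_t-z^*(x_t)\|\le C\epsilon T$.

Theorem 4.1 then follows from the usual analysis of normalized momentum.

**Proof Sketch of Theorem 4.2.** We split $x$ into $K$ blocks, each with a hidden unit vector $u_k$. Near-stationarity requires every block to travel a distance of order $\sqrt\epsilon$ along its vector. Each such trip lowers $\Phi$ by order $\epsilon^{3/2}$, so we can take $K\asymp\epsilon^{-3/2}$.

Once the earlier blocks have arrived, $y^*(x)$ is a multiple of $u_k$ of length $\Theta(\epsilon)$. A distance of order $\sqrt\epsilon$ is just enough to switch on this signal with a Lipschitz Jacobian. Until a query is correlated with $u_k$, the other oracles reveal only inner products with $u_k$, which are of little use in high dimension. Each block therefore costs $\Omega((\sigma/\epsilon)^q)$ lower-level gradients.

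## 5 Conclusion

With the oracles of SLIP, lower-level gradient noise costs $\Theta(\sigma^q\epsilon^{-q-3/2})$, and $5/3$ is the critical moment for the $\epsilon^{-4}$ rate. The results are theoretical, and we have not optimized the constants. In particular, the constant in Theorem 4.1 grows exponentially with $L_{y,1}\Delta_y$. Two refinements remain open. One is whether the Gaussian lower bound persists under joint smoothness. The other is whether the threshold $5/3$ persists when all estimators must be derivatives of one sample function.

## Appendix A Comparison Table

All rows use the calls (3) and fixed positive noise levels.

| Method | Upper level | Lower-level noise | Lower-level gradients |
|---|---|---|---|
| MA-SOBA (Chen et al., 2024) | smooth | bounded variance | $O(\epsilon^{-4})$ |
| BO-REP (Hao et al., 2024) | unbounded smooth | sub-Gaussian | $\widetilde O(\epsilon^{-4})$ |
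| SLIP (Gong et al., 2024a) | unbounded smooth | sub-Gaussian | $\widetilde O(\epsilon^{-4})$ |
| This work | unbounded smooth | bounded variance | $\Theta(\epsilon^{-7/2})$ |
| This work | unbounded smooth | $p$-th moment | $\Theta(\epsilon^{-(5p-3)/(2p-2)})$ |

## Appendix B Auxiliary Lemmas

The first lemma is a form of Lemmas 8–10 of Hao et al. (2024). We check that it does not need joint smoothness.

**Lemma B.1.** The map $y^*$ is $\kappa$-Lipschitz, $\|z^*\|\le l_{f,0}/\mu$, and $\|\nabla\Phi(x_0)\|\le C$. If $\|x'-x\|\le r_0/(1+\kappa)$, then
$$\|z^*(x')-z^*(x)\|\le C\|x'-x\|,\qquad\|\nabla\Phi(x')-\nabla\Phi(x)\|\le C(1+\|\nabla\Phi(x)\|)\|x'-x\|.$$

*Proof.* The first two claims follow from Assumption 3.2(i)–(iii). The points $(x,y^*(x))$ and $(x',y^*(x'))$ are then within distance $r_0$. Between them, the bounded quantities $\nabla_yf$, $\nabla^2_{xy}g$ and $[\nabla^2_{yy}g]^{-1}$ change by at most $C\|x'-x\|$. Also $\|\nabla_xf(x,y^*(x))\|\le\|\nabla\Phi(x)\|+C$. Now (2) and Assumption 3.1 give the displayed bounds.

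A step of small constant length $r$ from $x_0$ against the gradient lowers $\Phi$ by at least $r\|\nabla\Phi(x_0)\|/2-Cr^2$. This is at most $\Delta$, so $\|\nabla\Phi(x_0)\|\le C$. ∎

The gradient of $\|\cdot\|^p$ is $(p-1)$-Hölder with constant $2^{2-p}p$ (Rodomanov and Nesterov, 2020). Hence, for a fixed vector $a$ and a centered random vector $\zeta$,
$$\mathbb E\|a+\zeta\|^p\le\|a\|^p+2\,\mathbb E\|\zeta\|^p.\tag{B.1}$$

## Appendix C Omitted Proofs in Section 4.2.1

The parameters satisfy
$$R\le\epsilon,\qquad1/R\le\epsilon N,\qquad\eta\le\epsilon\theta,\qquad\theta\sigma_0^2\le\epsilon^2,\qquad1/\theta\le1/\eta\le\epsilon T.\tag{C.1}$$
The iterates $w_t,z_t$ stay in a deterministic bounded set, so all expectations below are finite.

### C.1 Proof of Lemma 4.5

Let $H(w)=L_{y,0}+\Lambda\|\nabla_yf(w)\|$. Assumption 3.1 gives $H(w')\le H(w)(1+\Lambda\|w'-w\|)$ for nearby points.

Fix $x$, and put $\bar y=y^*(x)$ and $D=\|y-\bar y\|$. Subdividing the segment from $(x,\bar y)$ to $(x,y)$ shows that on this segment
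$$H\le\bar H:=(L_{y,0}+\Lambda l_{f,0})e^{\Lambda D}.$$
Summing the increments of $\nabla_yf$ along the segment proves the case $i=y$.

For $i=x$, define
$$\varphi(x')=f(x',y)-f(x',\bar y)=\int_0^1\langle\nabla_yf(x',\bar y+s(y-\bar y)),\,y-\bar y\rangle\,ds.$$
If $\|x'-x\|\le r_0$, the condition on $\nabla_yf$ gives $|\varphi(x')-\varphi(x)|\le\bar HD\|x'-x\|$. Thus $\|\nabla\varphi(x)\|\le\bar HD$, which is the claim. ∎

### C.2 Proof of Lemma 4.6

In this proof the index $j$ refers to iteration $jJ$. Let $v_j$ be the vector computed in that iteration, and put
$$e_j=v_j-\nabla_yg(w_j),\qquad\omega_j=e^{\Lambda D_j},\qquad\nu=13\kappa^2R.$$
Normalization gives $\|w_{j+1}-w_j\|\le\nu$ and $|D_{j+1}-D_j|\le\nu$.

**Step 1: a pathwise inequality.** Suppose $D_j\ge\max\{2\|e_j\|/\mu,\,3\kappa\lambda\}$. Then
$$\langle v_j,y_j-y^*(x_j)\rangle\ge\mu D_j^2/2,\qquad\|v_j\|\le\tfrac32l_{g,1}D_j.$$
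Consequently
$$\|y_{j+1}-y^*(x_j)\|^2\le D_j^2-\frac{2\lambda D_j}{3\kappa}+\lambda^2\le\Big(D_j-\frac\lambda{6\kappa}\Big)^2.$$
Since $\lambda/(6\kappa)=2\kappa R$ and $y^*$ moves by at most $\kappa R$, we get $D_{j+1}\le D_j-R$.

In the remaining case, $D_j\le C(\|e_j\|+R)$. So in both cases
$$D_j(D_{j+1}-D_j)\le-RD_j+CR(\|e_j\|+R).$$

Let $P(D)=\int_0^D\phi$. Between $D_j$ and $D_{j+1}$ we have $P''\le C(1+D_j)\omega_j$. For small $\epsilon$, Taylor's formula gives
$$P(D_{j+1})-P(D_j)\le-\tfrac R2\phi(D_j)+CR\,\omega_j(\|e_j\|+\epsilon).$$
Summing and using (C.1),
$$\sum_{j<N}\phi(D_j)\le C\epsilon N+C\sum_{j<N}\omega_j(\|e_j\|+\epsilon).\tag{C.2}$$

**Step 2: the weighted estimation error.** The query point $\hat w_j$ satisfies $w_j=(1-\alpha)w_{j-1}+\alpha\hat w_j$. Let $\zeta_j$ be the noise in that query. With $e_{-1}=-\nabla_yg(w_0)$, we have
$$e_j=(1-\alpha)e_{j-1}+\alpha\zeta_j+b_j,$$
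$$b_j=(1-\alpha)\nabla_yg(w_{j-1})+\alpha\nabla_yg(\hat w_j)-\nabla_yg(w_j).$$
Expand $b_j$ around $w_j$. The linear terms cancel, and the Jacobian of $\nabla_yg$ is $2l_{g,2}$-Lipschitz. Therefore
$$\|b_j\|\le l_{g,2}\nu^2\Big(1-\alpha+\frac{(1-\alpha)^2}\alpha\Big)\le\frac{l_{g,2}\nu^2}\alpha\le C\alpha\epsilon.$$
Define $n_j=(1-\alpha)n_{j-1}+\alpha\zeta_j$ with $n_{-1}=0$. Then
$$\|e_j\|\le C(1-\alpha)^j+C\epsilon+\|n_j\|.$$

Since $R\le\alpha\sqrt\epsilon$, for small $\epsilon$ we have $\Lambda\nu\le\alpha/2$. Hence
$$(1-\alpha)\omega_j\le(1-\alpha/2)\omega_{j-1}.\tag{C.3}$$
In particular, $\sum_j(1-\alpha)^j\omega_j\le C/\alpha\le C\epsilon N$.

The weight $\omega_j$ is determined before $\zeta_j$ is drawn. By (B.1), (C.3) and $\alpha^{p-1}\sigma^p\le\epsilon^p$,
$$\mathbb E[\omega_j\|n_j\|^p]\le(1-\alpha/2)\,\mathbb E[\omega_{j-1}\|n_{j-1}\|^p]+2\alpha\epsilon^p\,\mathbb E\omega_j.$$
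Summing gives $\sum_{j<N}\mathbb E[\omega_j\|n_j\|^p]\le4\epsilon^p\sum_{j<N}\mathbb E\omega_j$. Since $\|n_j\|\le\epsilon+\epsilon^{1-p}\|n_j\|^p$, we conclude that
$$\sum_{j<N}\mathbb E[\omega_j\|e_j\|]\le C\epsilon N+C\epsilon\sum_{j<N}\mathbb E\omega_j.\tag{C.4}$$

**Step 3: absorption.** Insert (C.4) into (C.2) and use $\omega_j\le e^\Lambda+\phi(D_j)$. For small $\epsilon$, the resulting term $C\epsilon\sum_j\mathbb E\phi(D_j)$ is absorbed on the left. Thus $\sum_{j<N}\mathbb E\phi(D_j)\le C\epsilon N$.

At each iteration between $jJ$ and $(j+1)J$, the distance is at most $D_j+\nu$. Since $\phi(D_j+\nu)\le C(\phi(D_j)+\epsilon)$, the lemma follows. ∎

### C.3 Proof of Lemma 4.7

Write $z_t^*=z^*(x_t)$ and $H_t=\nabla^2_{yy}g(w_t)$. Let $\mathbb E_t$ denote expectation given the history before iteration $t$. Before projection, the new iterate differs from $z_t^*$ by
$$(I-\gamma H_t)(z_t-z_t^*)-\gamma\big(H_tz_t^*-\nabla_yf(w_t)\big)-\gamma\zeta'_t,$$
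where $\mathbb E_t\zeta_t'=0$ and $\mathbb E_t\|\zeta_t'\|^2\le C\sigma_0^2$. By Lemma 4.5 and Assumption 3.2(iv), the middle term has norm at most $C\gamma\phi(D_t)$. Projection does not increase the distance to $z_t^*$.

Let $A_t=(\epsilon^2+\|z_t-z_t^*\|^2)^{1/2}$, which is a 1-Lipschitz function of $z_t-z_t^*$. Jensen's inequality, Lemma B.1 and (C.1) give
$$\begin{aligned}\mathbb E_tA_{t+1}&\le\big((1-\mu\gamma)A_t^2+C\gamma\epsilon^2\big)^{1/2}+C\gamma\phi(D_t)+C\eta\\&\le(1-\mu\gamma/2)A_t+C\gamma(\epsilon+\phi(D_t)).\end{aligned}$$
The second line uses $\sqrt{A^2+X}\le A+X/(2A)$ and $A_t\ge\epsilon$. Summing and applying Lemma 4.6 yields $\sum_{t<T}\mathbb EA_t\le C/\gamma+C\epsilon T\le C\epsilon T$. ∎

### C.4 Proof of Theorem 4.1

Let $S=\sum_{t<T}\mathbb E\|\nabla\Phi(x_t)\|$ and $\mathcal E_t=m_{t+1}-\nabla\Phi(x_t)$. With $x_{-1}=x_0$ and $\mathcal E_{-1}=-\nabla\Phi(x_0)$,
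$$\mathcal E_t=(1-\theta)\big(\mathcal E_{t-1}+\nabla\Phi(x_{t-1})-\nabla\Phi(x_t)\big)+\theta(B_t+\zeta_t'').$$
Here $\zeta_t''$ is a martingale difference with variance at most $C\sigma_0^2$. By Lemma 4.5, the bias satisfies $\|B_t\|\le C(\phi(D_t)+\|z_t-z_t^*\|)$.

Unroll the recursion, and apply Lemmas B.1, 4.6 and 4.7 together with (C.1):
$$\sum_{t<T}\mathbb E\|\mathcal E_t\|\le\frac C\theta+\frac{C\eta}\theta(T+S)+C\epsilon T+CT\sqrt\theta\,\sigma_0\le C\epsilon(T+S).$$
Integrating the last bound of Lemma B.1 along a step gives
$$\Phi(x_{t+1})\le\Phi(x_t)-\eta\|\nabla\Phi(x_t)\|+2\eta\|\mathcal E_t\|+C\eta^2(1+\|\nabla\Phi(x_t)\|).$$
Hence $S\le\Delta/\eta+C\epsilon(T+S)$, and $S\le C\epsilon T$ for small $\epsilon$.

The call counts follow from $N\le2/(\epsilon R)$ and $T\le N+2/(\epsilon^2\theta)$. ∎

## Appendix D Omitted Proofs in Section 4.2.2

### D.1 The Hard Instance

In this subsection $C$ is an absolute constant. Fix a small constant $b>0$, depending only on the constants in Assumptions 3.1 and 3.2. Then take $\epsilon$ sufficiently small, and set
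$$\delta=\frac{1000\epsilon}b,\qquad M=(b\delta)^{-1/2},\qquad K=\Big\lfloor\frac\Delta{2b\delta^2M}\Big\rfloor=\Theta(\epsilon^{-3/2}),\qquad\bar\mu=\frac{\mu+l_{g,1}}2.$$

Let $u_1,\dots,u_K\in\mathbb R^d$ be unit vectors. The variables are $x=(x^1,\dots,x^K)\in(\mathbb R^d)^K$ and $y\in\mathbb R^d$, and both start at zero. Write $s=x/\delta$.

Fix a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. For $a\in\mathbb R^d$ and $r\in\mathbb R$, define
$$h(a)=\sqrt{1+\|a\|^2},\qquad\rho(a)=\frac a{h(a)},\qquad\Gamma(r)=\int_0^r\max\{0,\min\{t,1,M+1-t\}\}\,dt.$$
Then $\nabla h=\rho$, $\nabla\rho=(I-\rho\rho^\top)/h$, $\|\nabla^2\rho\|\le C$ and $0\le\Gamma\le M$. Put
$$r_k=\langle u_k,s^k\rangle-\tfrac12h(s^k),\qquad a_k=\psi(r_k/M),\qquad W_k=a_k^2\,\psi\Big(\sum_{j<k}a_j^2\Big).$$
Here $r_k$ measures the progress of block $k$, and the weights $W_k$ select the first unfinished blocks. The instance is
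$$f=b\delta^2\Big[\sum_k\Big(\frac{h(s^k)}{40}-\Gamma(r_k)\Big)-\sqrt2\,\Big\langle\rho(y/\delta),\sum_kW_k\,\rho(s^k)\Big\rangle\Big],$$
$$g=\bar\mu\big[\tfrac12\|y\|^2-U(x,y)\big],\qquad U=\delta\sum_kW_kS_k(y).$$

In case (a), $S_k(y)=\langle u_k,y\rangle$. In case (b),
$$S_k(y)=\tau(\langle u_k,y\rangle)\,\psi(\|y\|/B),\qquad\tau(t)=t\,\psi(|t|),$$
where $B\ge1$ is chosen in Section D.2.

**Lemma D.1.** The instance satisfies Assumptions 3.1 and 3.2, and $y^*(x)=\delta\sum_kW_ku_k$. In case (b), $g$ is jointly $l_{g,1}$-smooth.

*Proof.* We first show that for every unit direction $e$ in $s$-space,
$$\sum_kW_k\le2,\qquad\sum_k|\partial_e^iW_k|\le CM^{-i}\quad(i=1,2).\tag{D.1}$$
We have $\|\nabla r_k\|\le3/2$. Wherever a derivative of $a_k$ is nonzero, $h(s^k)\ge2r_k\ge M$, so $\|\nabla^2r_k\|\le1/M$. Hence $|\partial_e^ia_k|\le C(\|e^k\|/M)^i$.

Let $k^*$ be the largest index with $\sum_{j<k^*}a_j^2\le1$. For $k>k^*$, the weight $W_k$ vanishes near the current point. Also $\sum_{k\le k^*}a_k^2\le2$, so Cauchy–Schwarz gives $\sum_{k\le k^*}|\partial_e^i(a_k^2)|\le CM^{-i}$. The product and chain rules now give (D.1).

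*Upper level.* The first sum in $f$ is separable, and its terms have $C$-Lipschitz gradients in $s$. By (D.1), the map $\sum_kW_k\rho(s^k)$ is bounded together with its first two derivatives. Thus $f$ is $Cb$-smooth and $\|\nabla_yf\|\le3b\delta$. Moreover,
$$\Phi(0)-\inf\Phi\le b\delta^2(KM+3)\le\Delta.$$

*Lower level.* The derivatives of $S_k$ of orders one to three are bounded by $C$. In case (b), so is $S_k$ itself. By (D.1), a derivative of $U$ of order $i\le2$ in $x$ and order $1\le j\le3$ in $y$ has norm at most
$$C\delta(\delta M)^{-i}\le Cb.$$
In case (b) this also holds for $j=0$. For small $b$, these bounds give Assumption 3.2(ii)–(iv), and joint smoothness in case (b).

Finally, $S_k(y)=\langle u_k,y\rangle$ whenever $\|y\|\le1/2$. The point $\delta\sum_kW_ku_k$ has norm at most $2\delta<\min\{1/2,\Delta_y\}$. It is therefore stationary for $g(x,\cdot)$ and equals $y^*(x)$. ∎

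**Lemma D.2.** If $r_K<M$, then $\|\nabla\Phi(x)\|\ge4\epsilon$.

*Proof.* Let $k$ be the first index with $r_k<M$. Abbreviate $u=u_k$, $r=r_k$, $h=h(s^k)$, $\rho=\rho(s^k)$ and $\beta=\langle u,\rho\rangle$. We claim that
$$\Big\|\frac{\nabla_{x^k}\Phi}{b\delta}-\Xi\Big\|\le\frac CM,\qquad\text{where}\quad\Xi=\frac\rho{40}-\Gamma'(r)\Big(u-\frac\rho2\Big)-\frac{u-\beta\rho}h.$$
Differentiating the weights contributes at most $C/M$, by (D.1). The rest of the coupling term contributes $-\sqrt2\,W_k\nabla\rho(s^k)\,\rho(\sum_jW_ju_j)$.

If $r\le M/2$, then $W_k=1$ and all other weights vanish, so this contribution equals $-(u-\beta\rho)/h$. If $r>M/2$, then $h>M$, and both expressions have norm at most $C/M$. This proves the claim.

Suppose $r\ge1/10$. Then $\Gamma'(r)\ge1/10$, so $-\langle\Xi,u\rangle\ge-\frac1{40}+\frac1{20}=\frac1{40}$.

Suppose $r<1/10$. Then $\beta=\frac12+r/h<0.6$. Using $\beta^2\le\|\rho\|^2=1-h^{-2}$,
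$$\begin{aligned}\langle\Xi,\rho-u\rangle&=\frac{1-\beta-h^{-2}}{40}+\Gamma'(r)\Big(1-\frac{3\beta}2+\frac{\|\rho\|^2}2\Big)+\frac{1-\beta^2-\beta h^{-2}}h\\&\ge0.01-\frac1{40h^2}+\frac{0.4}{h^3}\ \ge\ 0.009.\end{aligned}$$
For the last step, consider $h\le16$ and $h>16$ separately.

In both cases $\|\Xi\|\ge0.0045$. For large $M$ this gives $\|\nabla\Phi\|\ge0.004\,b\delta=4\epsilon$. ∎

### D.2 The Oracles

**Case (a).** Put $\varsigma=\sigma/(3\bar\mu\delta)$. Then
$$\nabla_yG=\bar\mu\Big[y-\delta\Big(\sum_jW_ju_j+\varsigma\xi\Big)\Big],$$
which has variance $\sigma^2/9$. All other oracles are exact. Set $n=\lfloor\varsigma^2/4\rfloor$ and $\vartheta=1/2$.

**Case (b).** We have $\|\nabla_yU\|\le C_0\delta$ for an absolute constant $C_0$. Draw a *gradient coin* $\iota\sim\mathrm{Bernoulli}(\pi)$ and return
$$\nabla_yG=\bar\mu\big[y-(\iota/\pi)\nabla_yU\big],\qquad\pi=\min\{1,(2C_0\bar\mu\delta/\sigma)^q\}.$$
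This estimator is unbiased. Its $p$-th central moment is at most $\sigma^p$, because $\mathbb E|\iota/\pi-1|^p\le2(1-\pi)\pi^{1-p}$.

For the Hessian, write
$$\nabla^2S_k(y)=\tau''(\langle u_k,y\rangle)\,\psi(\|y\|/B)\,u_ku_k^\top+\mathcal R_k(y),\qquad\|\mathcal R_k\|\le C/B.\tag{D.2}$$
Draw a *Hessian coin* $\iota'\sim\mathrm{Bernoulli}(1/(10Q))$. Form $\nabla^2_{yy}G$ from $\nabla^2_{yy}g$ by multiplying every $\mathcal R_k$ by $10Q\iota'$. This estimator is unbiased, with mean squared error at most $CQ\delta^2/B^2$. Choose $B$ large enough that this is at most $\sigma_0^2$.

All other oracles are exact. Set $n=\lfloor1/(20\pi)\rfloor$ and $\vartheta=1/(2B)$.

In both cases, none of these parameters depends on $d$.

**Lemma D.3.** Let $u$ be uniform on the unit sphere of $\mathbb R^d$. A randomized procedure adaptively chooses vectors $b_1,\dots,b_m$ and learns $\langle u,b_i\rangle$ after each choice. For fixed $m$ and $\vartheta>0$,
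$$\Pr\big(|\langle u,b_i\rangle|>\vartheta\|b_i\|\text{ for some }i\big)\to0\quad\text{as }d\to\infty,$$
uniformly over procedures. For $\vartheta=1/2$, the same holds if the procedure is first given $Y_i=u+\varsigma\xi_i$ for $i\le n$, where $n\le\varsigma^2/4$ and the $\xi_i$ are independent $\mathcal N(0,I/d)$ vectors.

*Proof.* If there are no samples, let $V_0=\{0\}$. Otherwise let $V_0$ be the span of their mean $\bar Y$. The differences $Y_i-\bar Y$ are independent of $(u,\bar Y)$, so they count as internal randomness. Reveal also the projection $P_{V_0}u$. In probability,
$$\|P_{V_0}u\|^2=\frac{\langle u,\bar Y\rangle^2}{\|\bar Y\|^2}\to\frac1{1+\varsigma^2/n}\le\frac15.$$

Let $V_i=V_{i-1}+\mathrm{span}(b_i)$. The posterior density of $u$ given $\bar Y$ depends only on $\langle u,\bar Y\rangle$. By induction, given everything revealed before step $i$, the vector $u-P_{V_{i-1}}u$ is uniform on a sphere of radius at most one in $V_{i-1}^\perp$. Each step therefore adds at most $1/(d-m)$ to the expected squared projection, and
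$$\mathbb E\big[\|P_{V_m}u\|^2-\|P_{V_0}u\|^2\big]\le\frac m{d-m}.$$
The event in the lemma implies $\|P_{V_m}u\|>\vartheta$. Markov's inequality completes the proof. ∎

### D.3 Proof of Theorem 4.2

Draw $u_1,\dots,u_K$ independently and uniformly. Treat the output as a final query $(\hat x,0,0)$. Say that a query $(x,y,z)$ *hits* block $k$ if
$$|\langle u_k,x^k\rangle|>\vartheta\|x^k\|\quad\text{or}\quad|\langle u_k,y\rangle|>\vartheta\|y\|.$$
Let $t_k$ be the index of the first query that hits some block $j\ge k$, with $t_k=\infty$ if there is none. Set $t_0=1$. *Stage $k$* consists of the calls with index in $[t_{k-1},t_k)$.

We realize the noise of the $i$-th lower-level gradient call in stage $k$ as follows. In case (a), use
$$\xi=W_k\xi_{k,i}+(1-W_k^2)^{1/2}\xi'_{k,i},$$
with independent $\mathcal N(0,I/d)$ vectors $\xi_{k,i},\xi'_{k,i}$. In case (b), use an independent coin $\iota_{k,i}$. Given the past and the instance, each call then has the required law.

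Call stage $k$ *short* if it contains at most $n$ lower-level gradient calls and, in case (b), all of their coins are zero. Let $\mathcal H$ be the event that all Hessian coins are zero, so $\Pr(\mathcal H)\ge9/10$. Let $\mathcal B_k$ be the event that $\mathcal H$ holds, $t_k<\infty$, stage $k$ is short, and query $t_k$ hits block $k$ itself.

**Step 1: $\Pr(\mathcal B_k)\to0$ as $d\to\infty$, uniformly over algorithms.** Consider a call made before $t_k$ on the event $\mathcal B_k$. It does not hit block $k$, so $r_k<0$. Near the query we thus have $a_k\equiv1$ and $\Gamma(r_k)\equiv0$. The response depends on $u_k$ only as follows.

- The values and derivatives of $f$ and of all the weights do not involve $u_k$.
- The quantities $g$, $\nabla_xg$ and $\nabla^2_{xy}g\,z$ involve it only through $\langle u_k,y\rangle$ and $\langle u_k,z\rangle$.
- The product $\nabla^2_{yy}G\,z$ does not involve it. In case (b), the Hessian coin removes $\mathcal R_k$. The first term of (D.2) vanishes, since either $\|y\|\ge B$ or $|\langle u_k,y\rangle|\le1/2$.
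- Before stage $k$ we have $a_{k-1}=1$. Hence $W_k=0$, and $\nabla_yG$ does not involve $u_k$.
- In stage $k$, in case (a), $\nabla_yG$ involves it only through $u_k+\varsigma\xi_{k,i}$ with $i\le n$. In case (b), $\nabla_yG=\bar\mu y$.

Now define a procedure as in Lemma D.3, with $u=u_k$ and $m=3(Q+1)$. Its internal randomness consists of the other $u_j$, the seed of the algorithm, and the remaining oracle noise. It runs the algorithm and measures $u_k$ against $x^k$, $y$ and $z$ at each query. It answers by the rules above, and it stops if stage $k$ needs more than $n$ lower-level gradients.

On $\mathcal B_k$, this procedure reproduces the true queries up to and including query $t_k$. It therefore chooses a vector whose correlation with $u_k$ exceeds $\vartheta$ in absolute value. Lemma D.3 proves the claim. Fix $d$ so large that $\sum_k\Pr(\mathcal B_k)\le1/10$.

**Step 2: reaching block $K$ rules out short stages.** Suppose that $\mathcal H$ holds, no $\mathcal B_k$ occurs, and $t_K<\infty$. If query $t_k$ hit a block $j>k$, then stage $j$ would be empty and $\mathcal B_j$ would occur. So query $t_k$ hits block $k$, and stage $k$ is not short.

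**Step 3: counting.** In case (a), the stages then contain at least $K(n+1)\ge K\varsigma^2/4$ lower-level gradient calls.

In case (b), the expected number of indices $k$ with a nonzero coin among $\iota_{k,1},\dots,\iota_{k,n}$ is at most $K/20$. With probability at least $9/10$ there are at most $K/2$ such indices. The other stages then contain at least $K(n+1)/2\ge K/(40\pi)$ lower-level gradient calls.

For small $c$, both counts exceed the budget $c\,\sigma^q\epsilon^{-q-3/2}$. Hence $t_K=\infty$ with probability at least $7/10$. On that event the output has $r_K<0$, and Lemma D.2 gives $\|\nabla\Phi(\hat x)\|\ge4\epsilon$. The probability bound holds on average over $u_1,\dots,u_K$, so it holds for some fixed choice of them. ∎

### D.4 Proof of Proposition 4.4

Run Algorithm 1 with $J=1$, $R=\eta=\epsilon\theta$ and $T=N=\lceil1/(\epsilon R)\rceil$. Keep the formulas for $\theta,\gamma,\lambda$, so that (C.1) holds. Change only the estimator $v$.

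Let $v_0$ be the mean of $1+\lceil(\sigma/\epsilon)^q\rceil$ lower-level gradients at $w_0$. For $t\ge1$, draw $\tilde w_t$ uniformly from the segment $[w_{t-1},w_t]$ and set
$$v_t=v_{t-1}+\nabla^2_{xy}G(\tilde w_t)^\top(x_t-x_{t-1})+\nabla^2_{yy}G(\tilde w_t)(y_t-y_{t-1}).$$

Put $e_t=v_t-\nabla_yg(w_t)$. By (B.1), $\mathbb E\|e_0\|\le2\epsilon$. The process $e_t-e_0$ is a martingale whose final second moment is at most $CT\eta^2(\sigma_0^2+\eta^2)\le C\epsilon^2$. By the inequalities of Doob and Markov, there is a constant $C_1$ such that $\max_t\|e_t\|\le C_1\epsilon$ with probability at least $0.95$.

Consider an auxiliary run that uses the exact value $v_t=\nabla_yg(w_t)$ from the first time this bound would fail. That run satisfies (C.4) pathwise. The rest of Appendix C therefore applies to it and gives $\mathbb E\|\nabla\Phi(\hat x)\|\le C\epsilon$. The two runs coincide with probability at least $0.95$, and Markov's inequality finishes the proof. ∎
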